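\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\esup}{ess\,sup}
\DeclareMathOperator{\einf}{ess\,inf}
\begin{document}
\title{Tractable Learning of Nonlinear Radial Flow Networks from End-User Potentials Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gas, water and power networks, the potential drop on an edge is a monotone and often nonlinear function of its flow. Deka, Backhaus and Chertkov showed that a radial network of this kind can be learned from potentials when every node is metered. We show that meters at the end users suffice, provided that injections are bounded. The flow functions, the injections and the number of hidden nodes are all unknown. The starting point is that the range of a potential difference is an exact additive tree metric for all monotone flow functions. Ranges depend on exponentially rare events, so they do not give an efficient method. We instead select samples in which a few neighboring injections are extreme and use them as probing experiments. For flow functions with slopes bounded above and below, this recovers the tree in polynomial time from polynomially many samples, with no genericity assumption. A tree with $n$ nodes, depth $h$ and three-way junctions needs $O(nh^2\log n)$ samples. If junctions inject nothing and end-user injections fill intervals, the potentials also determine every flow function and every user's injection, up to offsets and one common scale. Boundedness cannot simply be dropped: with Gaussian injections, different trees can produce identically distributed measurements.
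\end{abstract}

\section{Introduction}
Distribution networks for gas, water and electricity are often operated as trees. Flow is conserved at the nodes and is driven along the edges by differences of potential, such as squared pressure, hydraulic head or squared voltage. Operators need the current tree for monitoring and control. Customers have the opposite concern, and want to know what their meter readings disclose.

Meters are mostly found at the end users, which are the leaves of the tree. The junctions between them are rarely instrumented, and the relation between flow and potential drop on an aging pipe is poorly known. This paper asks whether the potentials at the leaves, with no other measurement, reveal the network.

\subsection{Prior Work}
Deka, Backhaus and Chertkov \cite{dbc} consider unknown monotone flow functions and independent injections. They prove that the network is the minimum spanning tree for the weights $\Var(\pi_a-\pi_b)$, where $\pi_a$ is the potential at node $a$. Every node must be metered. They leave missing nodes to future work, and expect that case to require information on flow functions and injection statistics.

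The later guarantees for missing nodes known to us concern linear flow models and use such information. Line impedances and injection statistics at metered nodes are inputs in \cite{terminal,joint}. Park et al.\ \cite{park} remove the need for impedances by measuring injections as well as voltages at the leaves. This gives an additive distance, to which they apply the latent tree method of \cite{choi}. Cavraro and Kekatos \cite{probing} actively perturb the leaf injections and read the tree from the level sets of the voltage response. We borrow their level set idea, but use only passive data. For nonlinear hydraulic trees, \cite{agner} estimates resistances when the topology is known and flows are measured.

The problem is also one of blind source separation. Linear mixtures of independent non-Gaussian sources can be identified \cite{comon}, while general nonlinear mixtures cannot \cite{hp}. Ranges and the boundary of the support have been used to separate bounded sources in linear mixtures \cite{pham} and post-nonlinear mixtures \cite{bjn}. Our use of boundedness follows that tradition, but here the nonlinearities are spread along an unknown tree.

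\subsection{Contribution of This Work}
We obtain four results, none of which assumes generic parameters.
\begin{enumerate}
\item For any placement of meters and bounded injections, the potentials determine the tree that connects the meters (Theorem~\ref{range}). A version holds for injections bounded on one side (Theorem~\ref{oneside}).
\item With meters at the leaves, the whole tree is learned in polynomial time from polynomially many samples (Theorem~\ref{main}). This is the main result. Hidden nodes may be adjacent and may inject flow.
\item If hidden nodes inject nothing and the leaf injections fill a box, the flow functions and individual injections are determined up to offsets and one scale (Theorem~\ref{laws}).
\item Gaussian injections can make the tree unidentifiable, and second moments do not suffice even for bounded injections (Theorem~\ref{gauss}).
\end{enumerate}
To our knowledge these are the first guarantees for learning a nonlinear flow network with hidden nodes from potentials alone.

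Section~\ref{sec:model} gives the model and Section~\ref{sec:trends} treats identifiability. Section~\ref{sec:algo} develops the algorithm and some extensions. Section~\ref{sec:example} contains the Gaussian example, and Section~\ref{sec:concl} concludes. Two proofs are completed in the appendix.

\section{Flow Model with Missing Nodes}\label{sec:model}
\textbf{Radial Structure}: The network is a tree $\cT$ with a reference node $0$ as its root and $n$ other nodes. Its set of leaves is $\cL$, and the remaining non-reference nodes are \emph{junctions}. Each edge is named after its endpoint farther from the root.

Let $\cP_a$ be the set of nodes on the path from $a$ to $0$, including $a$ and excluding $0$. The depth is $h=\max_a|\cP_a|$. Let $D_v$ be the set of descendants of $v$, including $v$, and let $a\wedge b$ be the deepest common ancestor of $a$ and $b$. A \emph{branch} at a node $j$ is a set $D_v$ with $v$ a child of $j$. The \emph{cluster} of $v\ne0$ is $D_v\cap\cL$.

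\textbf{Flow Model}: Each node $v\neq0$ has a random injection $P_v$. Each edge has a continuous, strictly increasing flow function $g_v:\mathbb R\to\mathbb R$. As in \cite{dbc}, the flows and potentials are
\begin{equation}\label{model}
f_v=\sum_{i\in D_v}P_i,\qquad \pi_a=\sum_{v\in\cP_a}g_v(f_v),\qquad\pi_0=0.
\end{equation}
Examples are $g(f)=rf$ for a resistive line, $g(f)=\alpha f|f|+\beta$ for a gas pipe with a compressor, and other power laws for water pipes.

\textbf{Measurements}: Potentials are observed on a set $\cO$ of nodes, with $0\in\cO$. Take the union of the paths from $\cO$ to $0$, and suppress every unmetered node that has only one child in this union. We call the result the \emph{induced tree}.

\section{Trends in Extremes of Potentials}\label{sec:trends}
\textbf{Assumption 1:} The injections are independent and bounded. If $[l_v,u_v]$ is the smallest closed interval that contains $P_v$ almost surely, then $l_v<u_v$ at every leaf.

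Injections may be discrete, and those at junctions may be constant. In place of the variance used in \cite{dbc}, consider the range
\[
\omega_{ab}=\esup(\pi_a-\pi_b)-\einf(\pi_a-\pi_b).
\]

\begin{theorem}\label{range}
Under Assumption 1, $\omega_{ab}$ is the length of the path from $a$ to $b$ when edge $v$ is given the positive length
\[
g_v\Big(\sum_{i\in D_v}u_i\Big)-g_v\Big(\sum_{i\in D_v}l_i\Big).
\]
Hence, for every $\cO$, the distribution of the observed potentials determines the induced tree.
\end{theorem}
\begin{proof}
By Eq.~(\ref{model}),
\begin{equation}\label{diff}
\pi_a-\pi_b=\sum_{v\in\cP_a\setminus\cP_b}g_v(f_v)-\sum_{v\in\cP_b\setminus\cP_a}g_v(f_v).
\end{equation}
The two sums, when nonempty, depend on disjoint branches at $a\wedge b$. Set the injections to $u_i$ in the branch of $a$ and to $l_i$ elsewhere. This point lies in the support of $P$. It maximizes every term of the first sum and minimizes every term of the second. The opposite corner does the reverse, and subtracting gives the formula.

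A tree with positive edge lengths, in which all nodes of degree at most two are labeled, is determined by the distances between labeled nodes \cite{buneman}, \cite[Ch.~7]{semple}. This applies to the induced tree.
\end{proof}

The proof uses independence only to place the corners of $\prod_v[l_v,u_v]$ in the support. The next result needs neither independence nor upper bounds, so it covers lognormal and gamma models. Let $e_a$ be the unit vector of node $a$.

\begin{theorem}\label{oneside}
Suppose that $P\ge l$ almost surely, and that the support of $P$ contains $l+te_a$ for each metered $a\ne0$ and all small $t\ge0$. Then the distribution of the observed potentials determines the induced tree.
\end{theorem}
\begin{proof}
Measure injections and potentials from their essential infima, so that $l=0$ and $g_v(0)=0$. Put $G_j(t)=\sum_{v\in\cP_j}g_v(t)$. Fix $a,x\in\cO$ with $a\neq0$, and let $j=a\wedge x$.

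We claim that $\pi_a\ge G_a(t)$ implies $\pi_j\ge G_j(t)$. This is trivial for $j=0$. Otherwise, note that flows are nondecreasing toward the root. If $f_j\ge t$, all flows on $\cP_j$ are at least $t$, and the claim follows. If $f_j<t$, all flows between $a$ and $j$ are below $t$. Then $\pi_a-\pi_j\le G_a(t)-G_j(t)$, and the claim follows again.

Since $\pi_x\ge\pi_j$, for small $t>0$ we get
\[
\einf\big(\pi_x\mid\pi_a>G_a(t)\big)=G_{a\wedge x}(t).
\]
Equality comes from the support points $t'e_a$ with $t'\downarrow t$. The right side increases strictly with the depth of $a\wedge x$. So for all small $s>0$, sorting the numbers $\einf(\pi_x\mid\pi_a>s)$ reveals the sets $\cO\cap D_v$, $v\in\cP_a$. As $a$ varies, these sets are the non-reference nodes of the induced tree, ordered by inclusion. Each meter sits at the smallest set that contains it.
\end{proof}

By a change of sign, the theorem also applies to injections bounded above. Both theorems rely on events in which many injections are extreme at once. Such events can have probability $e^{-\Omega(n)}$, so efficient learning needs a further idea.

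\section{Structure Learning from Leaf Potentials}\label{sec:algo}
From now on $\cO=\cL\cup\{0\}$.

\textbf{Assumption 2:} The reference node has one child, every junction has at least two children, and $|\cL|\ge3$.

The condition on junctions is the usual one \cite{park,choi}, since two edges in series with no injection between them act as one edge. Under Assumption 2, the tree is determined by its clusters.

\textbf{Assumption 3:} Constants $K,W\ge1$ and $0<q\le1/2$ are known such that the following hold, with $\varepsilon=1/(1000K)$ and $\eta=\varepsilon/(42K^2)$.
\begin{itemize}
\item $y-x\le g_v(y)-g_v(x)\le K(y-x)$ for all $x<y$ between the least and greatest values of $f_v$.
\item $u_v-l_v\le W$ at all nodes, and $\Var P_a\ge1$ at leaves.
\item $\bP(P_v\le l_v+\eta)\ge q$ and $\bP(P_v\ge u_v-\eta)\ge q$ for all $v$.
\end{itemize}
The lower bounds on slope and variance fix the units. They imply $u_a-l_a\ge2$ at leaves. The slope condition holds for gas and water pipes whose flows stay away from zero. The last condition holds for some $q>0$ in every network satisfying Assumption 1.

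\begin{theorem}\label{main}
Let Assumptions 1--3 hold, let $0<\delta\le1/2$, and put $\sigma^2=K^2W^2nh^2$. From $2m$ independent samples of the leaf potentials, Algorithm 1 returns $\cT$ with probability at least $1-\delta$ in each of the following cases.
\begin{enumerate}
\item[(a)] Every junction has exactly two children, and $m\ge Cq^{-8}\sigma^2\log(n/\delta)$.
\item[(b)] Junctions inject nothing, and $m\ge Cq^{-8}\sigma^4\log(n/\delta)$.
\item[(c)] There is no further restriction, and $m\ge n^{C'}\log(1/\delta)$.
\end{enumerate}
Here $C$ is an absolute constant, and $C'$ depends only on $K,W,q$.
\end{theorem}

In $n$ and $h$, bound (b) has the same order as the bound of \cite[Theorem 3]{joint} for a linear grid with every node metered.

The proof has three steps. We first find all small groups of neighboring leaves. Within such a group we find two observable events that differ, up to small errors, only in the injection of one leaf. Comparing them reveals all clusters containing that leaf. A last test handles clusters of size two.

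\textbf{Definition 1:} A \emph{monotone statistic} on a set $S$ of nodes is a linear combination $H$ of leaf potentials with two properties. It depends only on $(P_v)_{v\in S}$. For each $v\in S$ it is either always increasing or always decreasing in $P_v$, at rate at least $1$. Rates are absolute difference quotients on $\prod_v[l_v,u_v]$.

Let $P_v^*\in\{l_v,u_v\}$ be the endpoint at which $H$ is larger. Node $v$ is \emph{pinned} if $|P_v-P_v^*|\le2\varepsilon$. The statistic is \emph{small} if $|S|\le6$ and all its rates are at most $7K^2$. Its \emph{window} is the event
\[
E_H=\{H\ge t_H-\varepsilon\},
\]
where $t_H$ is the largest value of $H$ in the first $m$ samples.

Below, $t_H$ is fixed and probabilities refer to a fresh sample. The appendix shows that, with high probability, every statistic we use satisfies
\begin{equation}\label{good}
\bP(H>t_H)\le q^8/224.
\end{equation}
Lemmas \ref{pin}--\ref{stem} assume Eq.~(\ref{good}).

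\begin{lemma}\label{pin}
For each $v\in S$, the probability that $E_H$ occurs and $v$ is not pinned is at most $q^7/224$. If $H$ is small, then $\bP(E_H)\ge q^{|S|}$, and on $E_H$ all nodes of $S$ are pinned.
\end{lemma}
\begin{proof}
Replace $P_v$ by an independent copy, which leaves the law of $H$ unchanged. With probability at least $q$, the copy is within $\eta$ of $P_v^*$. If $E_H$ held and $v$ was not pinned, $H$ then rises by more than $2\varepsilon-\eta\ge\varepsilon$ and exceeds $t_H$. Eq.~(\ref{good}) gives the first claim.

Let $H$ be small. With probability at least $q^{|S|}$, all $P_v$ with $v\in S$ are within $\eta$ of $P_v^*$. Then $H\ge\max H-42K^2\eta=\max H-\varepsilon$. Hence $\bP(E_H)\ge q^{|S|}$, and Eq.~(\ref{good}) forces $t_H\ge\max H-\varepsilon$. On $E_H$ we therefore have
\[
\sum_{v\in S}|P_v-P_v^*|\le\max H-H\le2\varepsilon.\qedhere
\]
\end{proof}

\textbf{Step 1: Neighboring Leaves}. For distinct leaves $a,b$, let $S_{ab}$ be the union of the two branches at $a\wedge b$ that contain them, and let $L_{ab}=S_{ab}\cap\cL$. Thus $a,b$ are siblings exactly when $L_{ab}=\{a,b\}$. Call the pair \emph{near} if $|L_{ab}|\le4$.

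By Eq.~(\ref{diff}), $\pi_a-\pi_b$ is a monotone statistic on $S_{ab}$. Denote its window by $E_{ab}$. A branch with $k$ leaves has at most $2k-1$ nodes, of which at most $k$ lie on any one path to the root. The rates of $\pi_a-\pi_b$ on such a branch are therefore at most $kK$. In particular, near pairs give small statistics and have $\bP(E_{ab})\ge q^6$.

To recognize near pairs, we ask which other differences are almost constant on $E_{ab}$. For distinct leaves $x,y$ put
\[
\theta_{xy}=\inf_I\bP(\pi_x-\pi_y\notin I\mid E_{ab}),
\]
where $I$ runs over closed intervals of length $1/2$.

\begin{lemma}\label{near}
Suppose $\bP(E_{ab})\ge q^6/4$ and $|\hat\theta_{xy}-\theta_{xy}|\le q/5$ for all $x,y$. Let $\hat L_{ab}$ be the union of the pairs $\{x,y\}$ with $\hat\theta_{xy}<q/2$. If $a,b$ are near, then $\hat L_{ab}=L_{ab}$. Otherwise $|\hat L_{ab}|\ge5$.
\end{lemma}
\begin{proof}
Let $x\notin L_{ab}$. Then $E_{ab}$ does not involve $P_x$. Fix all other injections. The values of $\pi_x-\pi_y$ for $P_x\le l_x+\eta$ and for $P_x\ge u_x-\eta$ are more than $1$ apart, so any $I$ misses one of these two sets of values. Hence $\theta_{xy}\ge q$ for all $y$, and $\hat L_{ab}\subseteq L_{ab}$.

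Now let $x,y\in L_{ab}$, so that $S_{xy}\subseteq S_{ab}$. Suppose each of the two branches forming $S_{xy}$ has at most four leaves. Then $|S_{xy}|\le14$, and the rates of $\pi_x-\pi_y$ are at most $4K$. When all nodes of $S_{xy}$ are pinned for $\pi_a-\pi_b$, the difference $\pi_x-\pi_y$ lies in a fixed interval of length $14\cdot4K\cdot2\varepsilon<1/2$. By Lemma~\ref{pin},
\[
\theta_{xy}\le\frac{14\,q^7/224}{q^6/4}=\frac q4,
\]
so $x,y\in\hat L_{ab}$. If $a,b$ are near, this applies to every pair in $L_{ab}$.

If they are not near, consider the tree formed by $S_{ab}$ and $a\wedge b$. Take a deepest node with at least five leaves below it in this tree. It has at least two branches, each with at most four leaves. Pairing leaves from different branches puts all of these leaves in $\hat L_{ab}$.
\end{proof}

\textbf{Step 2: Probing by Selection}. A \emph{probe} is an ordered triple $(a,b,c)$ of distinct leaves with $L_{ab}=\{a,b\}$ and $|L_{ac}\cup\{b\}|\le4$. Step 1 identifies all probes. For a probe define
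\begin{align*}
H^+&=(\pi_a-\pi_c)+(\pi_b-\pi_c),\\
H^-&=(\pi_a-\pi_c)+4K(\pi_a-\pi_b).
\end{align*}
Its \emph{response} at $x\in\cO$ is
\[
r(x)=\bE[\pi_x\mid E_{H^+}]-\bE[\pi_x\mid E_{H^-}].
\]

\begin{lemma}\label{probe}
The statistics $H^\pm$ are small. There are numbers $\gamma_v\ge1$, $v\in\cP_b$, such that for all $x\in\cO$,
\begin{equation}\label{levels}
\Big|r(x)-\sum_{v\in\cP_x\cap\cP_b}\gamma_v\Big|\le\frac1{20}.
\end{equation}
Moreover, every cluster with at least three leaves contains a probe.
\end{lemma}
\begin{proof}
Since $a,b$ are siblings, $a\wedge c=b\wedge c$. Call this node $j$. Let $S$ be the union of the branches at $j$ that contain $a$, $b$ or $c$. There are two or three such branches, with at most four leaves in total, so $|S|\le6$.

The statistic $H^+$ decreases on the branch of $c$ and increases on the rest of $S$, at rates in $[1,6K]$. For $H^-$, note that $\pi_a-\pi_b=g_a(P_a)-g_b(P_b)$, and that $\pi_a-\pi_c$ increases in $P_b$ at a rate between $0$ and $3K$. So $H^-$ decreases in $P_b$, and has the same direction as $H^+$ at every other node of $S$. Its rates lie in $[1,7K^2]$. Thus both statistics are small, and their endpoints $P_v^*$ agree except at $b$.

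Both windows involve only injections in $S$. We can therefore couple the two conditional laws of $P$ so that they agree outside $S$. By Lemma~\ref{pin}, $P_b$ is larger under $E_{H^+}$ by at least $2-4\varepsilon$. Each of the other injections in $S$ differs by at most $2\varepsilon$. Let
\[
\gamma_v=\bE[g_v(f_v)\mid E_{H^+}]-\bE[g_v(f_v)\mid E_{H^-}],
\]
so that $r(x)=\sum_{v\in\cP_x}\gamma_v$. There are three cases.

\textbf{Case 1}: $v\in\cP_b$. The flow $f_v$ is larger under $E_{H^+}$ by at least $2-14\varepsilon$, so $\gamma_v\ge1$.

\textbf{Case 2}: $v\in S\setminus\cP_b$. Here $D_v\subseteq S\setminus\{b\}$, so $|\gamma_v|\le10K\varepsilon$. There are at most five such nodes, and together they contribute at most $1/20$.

\textbf{Case 3}: $v\notin S\cup\cP_b$. A node outside $S$ with a descendant in $S$ lies in $\cP_j\subseteq\cP_b$. Hence $D_v\cap S=\emptyset$ and $\gamma_v=0$.

This proves Eq.~(\ref{levels}). Finally, let the cluster of $v$ have at least three leaves, and take a deepest node of $D_v$ with the same property. Each of its children is a leaf or has exactly two children, both leaves. If some child is of the second kind, take its leaves as $a,b$, and take $c$ from another branch. Otherwise take any three of the children. In both cases we get a probe.
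\end{proof}

Suppose $\hat r$ estimates $r$ within $1/10$. Two meters that join the path of $b$ at the same node have values at most $0.3$ apart. Otherwise, the one that joins deeper has a value larger by at least $0.7$. Sort the values $\hat r(x)$, including $\hat r(0)=0$. The sets of leaves above the gaps longer than $1/2$ are then exactly the clusters containing $b$. Over all probes, this yields every cluster with at least three leaves, and no false cluster.

\textbf{Step 3: Clusters of Two Leaves}. Let $a,b$ be siblings with parent $p$. The set $\{a,b\}$ is a cluster exactly when $p$ has no other child. In case (a) this always holds.

For the other cases, let $j$ be the node of the smallest cluster that contains $a$ and has at least three leaves. Choose a leaf $x\ne a,b$ in this cluster. Put $V_a=\pi_a-\pi_x$, $V_b=\pi_b-\pi_x$ and $E=E_{ab}$, and define
\begin{align*}
\kappa&=\Cov(V_a,V_b)-\Cov(V_a,V_b\mid E),\\
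\rho(\lambda)&=\bE[\mathbf 1_Ee^{\lambda V_a}]\,/\,\bE[e^{\lambda V_a}],\qquad\lambda_*=\log(4/q^3).
\end{align*}

\begin{lemma}\label{stem}
If $\{a,b\}$ is not a cluster, then $\rho(\lambda_*)\ge q^2$ and $\kappa\le0.01$. If it is a cluster, then $\rho(\lambda_*)\le q^2/4$. If it is a cluster and $P_p=0$, then also $\kappa\ge0.99$.
\end{lemma}
\begin{proof}
Write $V_a=Z_a-Y$ and $V_b=Z_b-Y$, with $Z_a=\pi_a-\pi_j$, $Z_b=\pi_b-\pi_j$ and $Y=\pi_x-\pi_j$. The branch of $x$ at $j$ contains neither $a$ nor $b$. So $Y$ is independent of $(Z_a,Z_b,\mathbf 1_E)$, and we may replace $V_a,V_b$ by $Z_a,Z_b$ in both $\kappa$ and $\rho$.

\textbf{Case 1}: $\{a,b\}$ is not a cluster. Then $j=p$, $Z_a=g_a(P_a)$ and $Z_b=g_b(P_b)$. Both $\bP(E\mid P_a)$ and $e^{\lambda_*Z_a}$ are nondecreasing in $P_a$, so their covariance is nonnegative. This gives $\rho(\lambda_*)\ge\bP(E)\ge q^2$. Also $\Cov(Z_a,Z_b)=0$. On $E$, each of $Z_a,Z_b$ lies in an interval of length $2K\varepsilon$, so $\kappa\le0.01$.

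\textbf{Case 2}: $\{a,b\}$ is a cluster. Then $j$ is the parent of $p$. With $U=g_p(P_a+P_b+P_p)$, we have $Z_a=g_a(P_a)+U$ and $Z_b=g_b(P_b)+U$.

On $E$ we have $P_b\le l_b+2\varepsilon$. Replacing $P_b$ by an independent copy then raises $Z_a$ by at least $1$ with probability at least $q$. Hence
\[
\bE[e^{\lambda_*Z_a}]\ge qe^{\lambda_*}\bE[\mathbf 1_Ee^{\lambda_*Z_a}],
\]
which says $\rho(\lambda_*)\le q^2/4$.

Next, $\bE[U\mid P_a]$ is nondecreasing in $P_a$, so $\Cov(g_a(P_a),U)\ge0$, and likewise for $b$. Thus $\Cov(Z_a,Z_b)\ge\Var U\ge1$. If $P_p=0$, then on $E$ each of $Z_a,Z_b$ lies in an interval of length $6K\varepsilon$. Hence $\kappa\ge0.99$.
\end{proof}

\begin{algorithm}
\caption{Structure Learning using Leaf Potentials}
\textbf{Input:} $2m$ samples of leaf potentials; $K,W,q$; the applicable case of Theorem~\ref{main}.\\
\textbf{Output:} The tree $\cT$, including its junctions.
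\begin{algorithmic}[1]
\State Set all windows from the first $m$ samples. Compute all estimates from the other $m$.
\State For each pair $a,b$ whose window has empirical frequency at least $q^6/2$, compute $\hat L_{ab}$. If $|\hat L_{ab}|\le4$, declare the pair near, with $L_{ab}=\hat L_{ab}$.
\State For each probe, sort the estimated responses. Record the set of leaves above each gap longer than $1/2$.
\State Record each sibling pair: always in case (a), if $\hat\kappa>1/2$ in case (b), and if $\hat\rho(\lambda_*)<q^2/2$ in case (c).
\State Order the recorded sets and the single leaves by inclusion. Attach the largest set to the reference node.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{main}]
The appendix shows that the following hold together with probability at least $1-\delta$.
\begin{itemize}
\item Eq.~(\ref{good}) holds for all pairs and probes.
\item Their windows have empirical frequency at least $q^6/2$ when the probability is at least $q^6$, and below $q^6/2$ when the probability is below $q^6/4$.
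\item The estimates of $\theta_{xy}$ and $r$ that are used have errors at most $q/5$ and $1/10$.
\item In case (b), $\hat\kappa$ has error at most $1/5$. In case (c), $\hat\rho(\lambda_*)$ has error at most $q^2/5$.
\end{itemize}
By Lemma~\ref{near}, line 2 finds exactly the near pairs and their sets $L_{ab}$. By Lemma~\ref{probe}, line 3 records only clusters, and includes all those with at least three leaves. By Lemma~\ref{stem}, line 4 records exactly the clusters with two leaves. So line 5 returns $\cT$.
\end{proof}

\textbf{Algorithm Complexity:} Line 2 sorts at most $m$ numbers for each of at most $n^4$ choices of $a,b,x,y$. For fixed $K,W,q$ this dominates, and the total is $O(n^4m\log m)$ operations.

\textbf{Learning Flow Functions and Injections}: In \cite{dbc}, flow functions can be estimated when injection statistics are known, and conversely. The next theorem identifies both at once from the leaves. It is proved in the appendix.

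\begin{theorem}\label{laws}
Consider two networks with the same leaves that satisfy Assumption 2 and have no injection at junctions. Suppose that in each, the support of the vector of leaf injections is a bounded box with nonempty interior. Independence is not required. Suppose the leaf potentials have the same support in both networks.

Then the trees are equal. Further, measure injections, flows and potential drops from their minimum values. There is one constant $c>0$ such that
\[
g'_v(cf)=g_v(f)
\]
on the whole range of flows of every edge, and each observable vector of leaf potentials comes from injections with $P'=cP$.
\end{theorem}

Offsets and the scale $c$ are invisible in Eq.~(\ref{model}), so no more can be determined. In principle, then, exact pressure readings disclose the consumption profile of every end user to an observer who knows nothing about the pipes.

\textbf{Extension to Other Flow Models and Noise}: The additivity in Theorem~\ref{range} needs only that each drop be a continuous, nondecreasing and nonconstant function of the injections below its edge. It therefore covers LinDistFlow when the active and reactive injections fill a box. It also covers lossy edges whose flow at one end is a continuous increasing function of the flow at the other. Bounded noise at a leaf meter, independent of everything else, only adds its own range to the length of that leaf's edge.

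\section{An Example with Gaussian Injections}\label{sec:example}
\begin{theorem}\label{gauss}
There are three different trees satisfying Assumption 2, with linear flow functions and independent Gaussian injections at the leaves only, whose leaf potentials have the same distribution. With bounded injections, these trees can give the same first and second moments.

Moreover, there are arbitrarily small $q$ for which any algorithm that succeeds with probability $2/3$ under Assumptions 1--3 needs at least $1/q$ samples. This holds with $n=5$, $K=39$ and $W=O(\sqrt{\log(1/q)})$.
\end{theorem}
\begin{proof}
Let the reference node have child $j$, let $j$ have children $p,c$, and let $p$ have children $a,b$. Give edges $j,p,a,b,c$ the slopes $13,13,39,39,1$. Let $(P_a,P_b,P_c)=2(\xi_1,\xi_2,13\xi_3)$, with $\xi_i$ independent standard Gaussians. Then $(\pi_a,\pi_b,\pi_c)^T=26A\xi$, where
\[
A=\begin{pmatrix}5&2&13\\2&5&13\\1&1&14\end{pmatrix},\qquad AA^T=9I+189\,\mathbf 1\mathbf 1^T.
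\]
This distribution is invariant under permutations of the leaves. Relabeling gives three trees, with different sibling pairs, that all produce it. Any bounded independent $\xi_i$ with mean zero and unit variance give the same first and second moments.

Now condition each $\xi_i$ on $|\xi_i|\le T$. For large $T$, Assumption 3 holds with $K=39$, $W=52T$ and $q=\bP(T-\eta/26\le\xi\le T)$, where $\xi$ is standard Gaussian. Put $\tau=\bP(\xi>T)$. As $T\to\infty$, we have $\tau/q\to0$ and $\log(1/q)\sim T^2/2$.

Conditioning changes the law of the potentials by at most $6\tau$ in total variation. So $N$ samples from two of the trees are within $12N\tau$ of each other. Success on both requires $12N\tau\ge1/3$, which gives $N\ge1/q$ for large $T$.
\end{proof}

Thus the expectation in \cite{dbc} that missing nodes require side information is correct for Gaussian injections, and some power of $1/q$ in Theorem~\ref{main} is unavoidable.

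\section{Conclusions}\label{sec:concl}
When injections are bounded, the potentials at the end users determine a radial network with unknown monotone flow functions. Under bounds on the slopes, the tree can be learned in polynomial time, because events that involve at most six injections take the place of active probing.

The results are theoretical, and the constants are far from optimized. The exponent in Theorem~\ref{main}(c) depends on $K,W,q$, and we do not know whether it must. Finite-sample guarantees for Theorem~\ref{laws}, for noisy meters and for networks with unmetered leaves remain open.

\appendix
\textbf{Sampling Estimates for Theorem~\ref{main}}: Put $\Lambda=\log(n/\delta)$. There are $O(n^4)$ quantities to control, and we take a union bound over them. The constant $C$ may change from line to line.

\emph{Thresholds.} Let $\beta=q^8/224$ and $s=\inf\{t:\bP(H>t)\le\beta\}$. Then $\bP(H>s)\le\beta\le\bP(H\ge s)$. So Eq.~(\ref{good}) holds once one of the first $m$ samples has $H\ge s$. This fails with probability at most $e^{-\beta m}$, so $m\ge Cq^{-8}\Lambda$ suffices. We now condition on the first $m$ samples.

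\emph{Frequencies.} Chernoff's bound gives the claim on empirical frequencies when $m\ge Cq^{-6}\Lambda$. Each window that is used then contains $m'\ge mq^6/2$ samples. Given which samples these are, they are independent draws from the conditional law.

\emph{The numbers $\theta_{xy}$.} Define $\hat\theta_{xy}$ from the empirical conditional law. By the Dvoretzky--Kiefer--Wolfowitz inequality, $m'\ge Cq^{-2}\Lambda$ samples estimate the distribution function of $\pi_x-\pi_y$ uniformly within $q/10$. All interval probabilities, and hence $\theta_{xy}$, are then estimated within $q/5$.

\emph{Responses and covariances.} Condition on the window of a small statistic on $S$. Each $\pi_x$ is a function of at most $n$ independent blocks, namely $(P_v)_{v\in S}$ and the individual injections outside $S$. Changing one block changes $\pi_x$ by at most $6KWh$. By the bounded differences inequality \cite{blm}, $\pi_x$ minus its mean is sub-Gaussian with variance proxy $O(\sigma^2)$. The same holds without conditioning.

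So $m'\ge C\sigma^2\Lambda$ gives each conditional mean within $1/20$. Products of two centered differences are sub-exponential with scale $O(\sigma^2)$. By Bernstein's inequality \cite{blm}, $m'\ge C\sigma^4\Lambda$ gives each covariance in $\kappa$ within $1/10$.

\emph{The ratio $\rho(\lambda_*)$.} An empirical average of $e^{\lambda_*V_a}$ may need exponentially many samples, so we extrapolate from $\lambda=0$. As in Lemma~\ref{stem}, $\rho$ is unchanged when $V_a$ is replaced by $Z_a$ or shifted by a constant. The range of $Z_a$ is at most $4KW$, so we may assume $|Z_a|\le2KW$.

In the strip $|\mathrm{Im}\,\lambda|<1/(2KW)$, the argument of $e^{\lambda Z_a}$ lies in $(-1,1)$. Therefore $|\bE e^{\lambda Z_a}|\ge\cos(1)\,\bE|e^{\lambda Z_a}|$, and $\rho$ extends analytically to the strip with $|\rho|\le2$.

Let $\chi$ map the unit disc conformally onto the strip, with $\chi(0)=0$ and $\chi'(0)>0$. Put $z_*=\chi^{-1}(\lambda_*)\in(0,1)$. By Cauchy's estimate, $\rho(\chi(z))=\sum_k\alpha_kz^k$ with $|\alpha_k|\le2$. Choose $R$, depending only on $K,W,q$, with $2z_*^{R+1}/(1-z_*)\le q^2/10$. Then $\sum_{k\le R}\alpha_kz_*^k$ is within $q^2/10$ of $\rho(\lambda_*)$.

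Let $V$ be $V_a$ minus its value in the first sample, so that $|V|\le KWn^2$. The denominator $\bE e^{\lambda V}$ equals $1$ at $\lambda=0$. Hence the truncated sum is a polynomial, depending only on $K,W,q$, in the moments $\bE V^k$ and $\bE[\mathbf 1_EV^k]$ for $k\le R$. Define $\hat\rho(\lambda_*)$ by inserting the empirical moments.

On the possible values of these moments, the polynomial has Lipschitz constant $n^{O(1)}$. By Hoeffding's inequality, $n^{O(1)}\Lambda$ samples make the further error at most $q^2/10$. The exponents depend only on $K,W,q$. Since $n\ge4$ and $h\le n$, all requirements in case (c) are met by $m\ge n^{C'}\log(1/\delta)$. \hfill$\square$

\medskip
\textbf{Proof of Theorem~\ref{laws}}: The ranges $\omega_{ab}$ depend only on the support, so the proof of Theorem~\ref{range} shows that the trees agree. After the stated normalization, $g_v(0)=g'_v(0)=0$ and the boxes are $B=\prod_a[0,w_a]$ and $B'=\prod_a[0,w'_a]$. Let $\Phi,\Phi':\mathbb R^{\cL}\to\mathbb R^{\cL}$ send leaf injections to leaf potentials. The common support is $\Sigma=\Phi(B)=\Phi'(B')$.

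\emph{A maximum principle.} Compare two states of one network. On each edge, the change in flow is a positive multiple of the change in drop. By conservation, the change of potential at a junction is then an average, with positive weights, of the changes at its neighbors.

If no leaf potential changes, nothing changes. So $\Phi$ is injective, and by invariance of domain it is a homeomorphism onto an open set. If the potential of leaf $i$ rises by $\tau>0$ and those of the other leaves are fixed, every junction rises by an amount strictly between $0$ and $\tau$. This is because the junctions form a connected set adjacent to both $i$ and $0$. Hence $P_i$ strictly increases and every other leaf injection strictly decreases.

\emph{Facets correspond.} Let $y=\Phi(P)$, with $P$ in the relative interior of a facet of $B$. Consider the set of leaves $i$ such that $y+\tau e_i\notin\Sigma$ for all small $\tau>0$. By the previous paragraph, it is $\{a\}$ on the facet $P_a=w_a$, and $\cL\setminus\{a\}$ on the facet $P_a=0$. These sets are all different because $|\cL|\ge3$, and they depend only on $y$ and $\Sigma$.

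The homeomorphism $\Theta=\Phi'^{-1}\circ\Phi:B\to B'$ maps $\partial B$ onto $\partial B'$. For $P$ in a dense open subset of $\partial B$, both $P$ and $\Theta(P)$ lie in relative interiors of facets, and those facets must correspond. By continuity, $\Theta$ maps every facet of $B$ into the corresponding facet of $B'$.

\emph{Hidden potentials agree on the edges of the box.} Move $P$ along an edge of $B$ on which only $P_a$ varies. Then only coordinate $a$ of $\Theta(P)$ varies. Each junction $j$ has a branch that avoids $a$. For a leaf $x$ in that branch, $\pi_x-\pi_j$ stays constant in both networks. So $\pi_j$ changes by the same amount in both. Starting from $P=0$, we conclude that all potentials and drops agree whenever $P$ lies on an edge of $B$.

In particular, $\Theta(te_a)=\psi_a(t)e_a$ for a continuous function $\psi_a$, and
\begin{equation}\label{axis}
g'_v(\psi_a(t))=g_v(t)\qquad(v\in\cP_a,\ 0\le t\le w_a).
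\end{equation}

\emph{Conservation forces linearity.} Choose sibling leaves $a,b$ and any third leaf $d$, and put $j=a\wedge d$. Note that $j\ne0$. For $P=te_a+se_d\in B$, we have $\Theta(P)=t'e_a+s'e_d$ for some $t',s'$.

The observed difference $\pi_a-\pi_b$ equals both $g_a(t)$ and $g'_a(t')$, so $t'=\psi_a(t)$. By Eq.~(\ref{axis}), $\pi_a-\pi_j$ is the same in both networks. Hence so are $\pi_j$ and $\pi_d-\pi_j$. Applying Eq.~(\ref{axis}) to $d$ gives $s'=\psi_d(s)$. Equality of the two values of $\pi_j$ now reads
\[
\sum_{v\in\cP_j}g'_v\big(\psi_a(t)+\psi_d(s)\big)=\sum_{v\in\cP_j}g_v(t+s).
\]
Thus $\psi_a(t)+\psi_d(s)$ depends only on $t+s$. This means that
\[
\psi_a(t+\tau)-\psi_a(t)=\psi_d(s+\tau)-\psi_d(s)
\]
whenever both sides are defined. So short increments of these continuous functions do not depend on position, and both functions are linear with a common slope $c>0$. The leaf $d$ was arbitrary, and $a,b$ can be exchanged. Hence $\psi_i(t)=ct$ for every leaf $i$.

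On any edge of $B$ the drops at the leaves agree, so Eq.~(\ref{axis}) gives $\Theta(P)=cP$ there. Since all other drops agree as well, $g'_v(cf_v)=g_v(f_v)$ for every $v$. Along a path of edges of $B$ from $0$ to the opposite corner, each $f_v$ passes through its whole range. This proves the identity for the flow functions. It follows that $\Phi'(cP)=\Phi(P)$ on all of $B$, and so $\Theta(P)=cP$. \hfill$\square$

\end{document}
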